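\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Worst-Case Gain of Superposition for Deterministic Max-Consensus in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much interference can speed up exact max-consensus among $n$ agents that hold real values and share an ideal single-hop wireless channel. Time division takes $n$ channel uses. Every deterministic protocol with piecewise continuous pre-processing, however interactive, is shown to need at least $n/2$ uses in the worst case, and such a protocol with $n/2+O(\sqrt n)$ uses is constructed. In this model, superposition is therefore asymptotically worth exactly a factor of two. The same holds for the median and every other order statistic. On every tree network, a deterministic semialgebraic protocol needs, in the worst case, at least half the time that orthogonal scheduling takes to deliver the maximum to a given agent.
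\end{abstract}

\section{Introduction}
In a max-consensus problem, each agent starts with a real number, its \textit{information state}, and all agents must learn the largest one. If $n$ agents share a wireless channel and take turns, this costs $n$ channel uses. If they transmit together, the channel adds their signals, and one use yields the average. It is natural to hope for a comparable saving for the maximum.

Molinari, Sta\'nczak and Raisch \cite{msr} pursued this by interaction: agents repeatedly compute averages over the air and fall silent when they are below them. Their protocol is deterministic and reaches the exact maximum in finite time. It performs well in simulations and extends to fading channels \cite{masr}, but \cite{msr} gives no bound on its convergence time. Logarithmic bounds are known under other assumptions. The cost of ScalableMax \cite{afs} depends on the number of digits needed to separate the inputs, which is typically logarithmic for uniformly random inputs. Censor-Hillel et al.\ \cite{cklp} give a randomized algorithm for short digital inputs. This leaves open whether a deterministic protocol can turn superposition into a gain that grows with $n$ on all real inputs.

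The known obstacles concern schemes without interaction. Continuous nomographic functions are nowhere dense \cite{buck}, and Wagstaff et al.\ \cite{wag} show that $n$ sums of continuous functions, fixed in advance and common to all agents, are needed to determine the maximum. These results do not cover the threshold tests and the feedback used in \cite{msr}. Feedback can make an exponential difference: about $\log_2 n$ adaptive continuous measurements locate a vector of $\R^n$ to any prescribed accuracy, while $n$ non-adaptive ones are needed \cite{knu}.

We answer the question, with the sharp constant, for deterministic protocols whose signals are piecewise continuous in the local data. On the complete graph with an ideal channel, the optimal worst-case cost is $n/2+O(\sqrt n)$. The lower bound allows labelled agents, unlimited memory, power and precision, and arbitrary post-processing. It comes from an adversary who hides the maximum while giving up at most two agents per channel use. The upper bound comes from a protocol in which nearly every channel use does eliminate two agents. The adversary relies on a theorem on sums of continua \cite{bjj} and on the exchange argument behind Edmonds' matroid partition theorem \cite{edm}.

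Section \ref{sec:problem} gives the model and the main theorem. The lower bound is proved in Section \ref{sec:lower} and the protocol is designed in Section \ref{sec:upper}. Section \ref{sec:multi} treats multi-hop networks, and Section \ref{sec:concl} concludes.

\subsection{Notation}
The agents $\mathcal N=\{1,\dots,n\}$, $n\ge2$, are the nodes of a connected undirected graph, and $N_i$ is the set of neighbors of $i$. Intervals and subintervals are open and non-empty unless written otherwise. Given vectors $v_i$ and an index set $S$, we write $\langle S\rangle$ for the span of $\{v_i: i\in S\}$.

\section{Problem Description}\label{sec:problem}
Agent $i$ has the initial information state $x_i\in\R_{\ge0}$. For a fixed $r\in\{1,\dots,n\}$, the agents seek the $r$-th largest entry $x^*$ of $\mathbf x=(x_1,\dots,x_n)$. Max-consensus is the case $r=1$.

\subsection{Interference Model}
In channel use $k$, every agent $j$ broadcasts one real number $s_j(k)$, and agent $i$ receives
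\begin{equation}
\zeta_i(k)=\sum_{j\in N_i}h_{ij}s_j(k).
\end{equation}
The coefficients $h_{ij}$, $j\in N_i$, are known and nonzero, and we put $h_{ij}=0$ for $j\notin N_i$. In the \textit{ideal} multiple access channel (MAC) of \cite{msr}, $h_{ij}=1$ for all $j\in N_i$. An iteration with several orthogonal signals counts as several uses.

\subsection{Interactive Nomographic Representation}
A deterministic protocol consists of pre-processing functions $\phi_{i,k}$ and post-processing functions $\psi_i$. Agent $i$ sends
\begin{equation}
s_i(k)=\phi_{i,k}\big(x_i,\zeta_i(1),\dots,\zeta_i(k-1)\big).
\end{equation}
It \textit{learns $x^*$ in $T$ uses} if $\psi_i(x_i,\zeta_i(1),\dots,\zeta_i(T))=x^*$ for every $\mathbf x$. Consensus is achieved in $T$ uses if this holds for all $i$. All functions may depend on the graph and the coefficients.

As in the non-interactive theory, some regularity has to be imposed.

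\begin{example}\label{ex:digits}
Let $b_1(x),b_2(x),\dots$ be the binary digits of $x/(1+x)$, and let agent $i$ send $\sum_p b_p(x_i)3^{-n(p-1)-i}$. The ternary digits of the sum of all signals reveal every $x_i$. This classical construction uses functions with a dense set of jumps.
\end{example}

\begin{definition}
A function is \emph{piecewise continuous} if its domain is a countable union of relatively closed sets on each of which its restriction is continuous. A deterministic protocol is \emph{admissible} if all $\phi_{i,k}$ are piecewise continuous, and \emph{semialgebraic} if all $\phi_{i,k}$ are semialgebraic. Nothing is required of the $\psi_i$.
\end{definition}

Piecewise continuous functions include all continuous functions, all semialgebraic functions and the integer part. They are closed under composition, as one sees by intersecting closed pieces with preimages of closed pieces. Hence any protocol built from continuous operations, divisions, comparisons and quantizers is admissible. The protocols of \cite{msr} are semialgebraic. By Baire's theorem, a piecewise continuous function on an interval is continuous on some subinterval.

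\begin{theorem}\label{thm:main}
Consider the complete graph with the ideal MAC. Let $T_r(n)$ be the least $T$ such that an admissible protocol achieves consensus on the $r$-th largest state in $T$ uses. For all $n\ge 2$ and $1\le r\le n$,
$$\frac n2\;\le\; T_r(n)\;\le\;\frac n2+12\sqrt n+13 .$$
The lower bound holds even if all states are known to lie in a given interval.
\end{theorem}

\section{Lower Bound on the Convergence Time}\label{sec:lower}

\subsection{The Sum Game}
Fix an interval $I_0$ and $m$ agents. In step $k$ of the \textit{sum game}, piecewise continuous functions $f_{1,k},\dots,f_{m,k}:I_0\to\R$ are announced, and an adversary answers with a number $z(k)$. Announcements may depend on earlier answers in any way. Put
$$\gamma_i^k=(f_{i,1},\dots,f_{i,k}):I_0\to\R^k .$$
A vector $\mathbf x\in I_0^m$ is \textit{consistent at step $k$} if
$$\sum_{i=1}^m\gamma_i^k(x_i)=(z(1),\dots,z(k)).$$

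The \textit{chord space} of a curve $\gamma$ on an interval $J$ is the span of all $\gamma(x)-\gamma(y)$ with $x,y\in J$. Call $\gamma$ \textit{settled} on $J$ if it is continuous there and has the same chord space on every subinterval. This property passes to subintervals. Moreover, finitely many piecewise continuous curves are simultaneously settled on some subinterval of any given interval: for each curve in turn, pass to a subinterval of continuity and then to a subinterval whose chord space has least dimension.

The adversary maintains a \textit{configuration} with the following data.
\begin{itemize}
\item Some agents are \textit{frozen} at fixed values. Every unfrozen agent $i$ has an interval $J_i\subseteq I_0$.
\item A non-empty set $A$ of unfrozen agents is \textit{live}. Live agents share one interval, $J_i=I$.
\item All other agents, frozen or not, are \textit{retired}. The interval or value of a retired agent lies entirely above or entirely below $I$.
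\end{itemize}
To \textit{shrink} is to replace intervals by subintervals, with the live agents keeping a common one. To \textit{retire} a live agent $a$ is to choose two disjoint subintervals of $I$ as $J_a$ and as the new $I$. The adversary may put $J_a$ on either side. An agent is only ever frozen at a point of its interval.

When $\gamma_i^k$ is settled on $J_i$, its chord space is denoted by $V_i^k$. A set $S$ of unfrozen agents \textit{generates} a subspace $W\subseteq\R^k$ if one can pick one vector $v_i\in V_i^k$ for each $i\in S$ so that $\langle S\rangle=W$.

\begin{definition}
A set $S$ of retired unfrozen agents \emph{absorbs at step $k$} if every choice of values $x_i\in J_i$ for the unfrozen agents outside $S$, together with the frozen values, can be completed by values $x_i\in J_i$, $i\in S$, to a vector that is consistent at step $k$.
\end{definition}

While some set absorbs, the live states can be anywhere in $I$. Shrinking the intervals of agents outside $S$ preserves absorption by $S$, but shrinking those inside $S$ may destroy it. This is the main difficulty, since the next announcement can have jumps precisely at the values that $S$ needs. We resolve it with two teams that absorb in turn.

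\subsection{Passing Absorption Between Teams}
We use the following result of Banakh, Jab\l o\'nska and Jab\l o\'nski \cite[Theorem 4]{bjj}: \textit{if $K_1,\dots,K_d\subset\R^d$ are compact connected sets containing the origin, and there are linearly independent points $e_i\in K_i$, then $K_1+\dots+K_d$ has non-empty interior.}

\begin{proposition}\label{prop:transfer}
Suppose that $S$ absorbs at step $k$. Let $\kappa\in\{k,k+1\}$, and let $\gamma_i^\kappa$ be settled on $J_i$ for every unfrozen $i$. Let $U\supseteq A$ be a set of unfrozen agents, and let $S'\subseteq U\setminus(A\cup S)$ generate $W=\sum_{i\in U}V_i^\kappa$. Then the adversary can freeze the unfrozen agents outside $U$, shrink, and choose $z(k+1)$ if $\kappa=k+1$, so that $S'$ absorbs at step $\kappa$.
\end{proposition}
\begin{proof}
The set $K=\sum_{i\in S'}\gamma_i^\kappa(J_i)$ lies in a translate of $W$. We claim that it has an interior point $w$ relative to this translate. This is trivial if $W=\{0\}$. Otherwise, some $\dim W$ agents of $S'$ have vectors $v_i\in V_i^\kappa$ forming a basis of $W$. By multilinearity of the determinant, these may be taken to be chords $\gamma_i^\kappa(b_i)-\gamma_i^\kappa(a_i)$. Apply the quoted theorem to the arcs between $a_i$ and $b_i$, translated to the origin, and hold the other agents of $S'$ fixed. This proves the claim.

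Choose $x_i\in J_i$, $i\in S'$, with $\sum_{i\in S'}\gamma_i^\kappa(x_i)=w$. Choose any $x_i\in J_i$ for the other unfrozen agents outside $S$, with the same value for all live agents. Since $S$ absorbs, these values extend to a vector $\mathbf x$ that is consistent at step $k$. If $\kappa=k+1$, answer $z(k+1)=\sum_i f_{i,k+1}(x_i)$. Freeze each unfrozen $i\notin U$ at $x_i$.

If the agents of $U\setminus S'$ move to values $x_i'\in J_i$, consistency at step $\kappa$ requires $S'$ to contribute
$$w-\sum_{i\in U\setminus S'}\big(\gamma_i^\kappa(x_i')-\gamma_i^\kappa(x_i)\big)\in w+W .$$
By continuity, this point lies in $K$ once the $J_i$, $i\in U\setminus S'$, are shrunk to sufficiently small intervals around the $x_i$. The live agents can keep a common interval because their values $x_i$ coincide.
\end{proof}

\subsection{Enlarging the Teams}
Each answer may add a dimension, so each team may need a new member. The next statement is the exchange argument of matroid partitioning \cite{edm}, in the form needed here.

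Let vectors $v_i$ be indexed by a finite disjoint union $A\cup B_1\cup B_2$, and let the vectors of each team $B_\nu$ be linearly independent. Start with one \textit{spare} $a\in A$. An \textit{exchange} puts the spare into one team and removes another member of that team, which becomes the spare, without changing the span of the team. Exchanges preserve independence.

\begin{proposition}\label{prop:exchange}
At least one of the following holds.
\begin{itemize}
\item[a)] For some initial spare $a\in A$, a finite, possibly empty, sequence of exchanges leads to a spare $e$ with $v_e\notin\langle B_1\rangle$ or $v_e\notin\langle B_2\rangle$.
\item[b)] There is a set $U\supseteq A$ with $\langle B_1\cap U\rangle=\langle B_2\cap U\rangle=\langle U\rangle$.
\end{itemize}
\end{proposition}
\begin{proof}
Assume that a) fails. For $a\in A$, let $U_a$ be the set of all spares reachable from $a$, including $a$. Consider a reachable state with teams $D_1,D_2$ and spare $e$, and fix $\nu$. Since a) fails, $v_e=\sum_{j\in D_\nu}\lambda_jv_j$. The members of $D_\nu$ that can be exchanged with $e$ are exactly those with $\lambda_j\ne0$, so all of these lie in $U_a$. Hence $v_e\in\langle D_\nu\cap U_a\rangle$. The same relation shows that an exchange leaves $\langle D_\nu\cap U_a\rangle$ unchanged, so this space equals $\langle B_\nu\cap U_a\rangle$. Thus $v_e\in\langle B_\nu\cap U_a\rangle$ for every $e\in U_a$, and $U=\bigcup_{a\in A}U_a$ satisfies b).
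\end{proof}

\subsection{Adversary Design}
Call a configuration \textit{balanced at step $k$} if
\begin{itemize}
\item[(B1)] $\gamma_i^k$ is settled on $J_i$ for every unfrozen $i$;
\item[(B2)] the retired unfrozen agents form two disjoint teams $B_1,B_2$, each of which has $\dim V$ members and generates $V=\sum_{i\text{ unfrozen}}V_i^k$;
\item[(B3)] $B_1$ absorbs at step $k$.
\end{itemize}
At step $0$, the configuration in which all agents are live is balanced. A balanced configuration stays balanced if only $I$ is shrunk.

\begin{proposition}\label{prop:adv}
Let a configuration with at least three live agents be balanced at step $k$. For any announcement in step $k+1$, the adversary can answer and reach a configuration that is balanced at step $k+1$, retiring at most two agents, each on the side of its choice.
\end{proposition}
\begin{proof}
Let $d=\dim V$. Whenever two disjoint teams generate $V$ and one of them absorbs at step $k$, absorption can be \textit{passed} to the other at the price of shrinking. This is Proposition \ref{prop:transfer} with $\kappa=k$ and with $U$ the set of all unfrozen agents. Nobody is frozen before Step 4, so $V$ does not change until then.

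\textit{Step 1: settling the new curves.} While $B_1$ absorbs, shrink so that $\gamma_i^{k+1}$ is settled on $J_i$ for $i\in A\cup B_2$. Pass absorption to $B_2$, and do the same for $i\in B_1$. The spaces $V_i^{k+1}$ are now defined for all unfrozen agents and are unaffected by further shrinking. The projection $\pi$ that drops the last coordinate maps $V_i^{k+1}$ onto $V_i^k$. Hence
\begin{equation}\label{eq:dim}
\dim\sum_{i\text{ unfrozen}}V_i^{k+1}\le d+1 .
\end{equation}

\textit{Step 2: generic vectors.} For each unfrozen $i$ choose $v_i\in V_i^{k+1}$, so that for every index set $S$ both families $(v_i)_{i\in S}$ and $(\pi v_i)_{i\in S}$ have the largest possible rank. Each of these finitely many conditions holds on a dense open subset of $\prod_iV_i^{k+1}$, so such a choice exists. By (B2), $\pi\langle B_\nu\rangle=V$, and the $d$ vectors of each team are independent. Moreover,
\begin{equation}\label{eq:generic}
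i\notin S,\quad v_i\in\langle S\rangle\quad\Longrightarrow\quad V_i^{k+1}\subseteq\langle S\rangle,
\end{equation}
since otherwise a different $v_i$ would increase the rank of $S\cup\{i\}$.

\textit{Step 3: enlarging the teams.} Suppose that case a) of Proposition \ref{prop:exchange} holds. Retire the agent $a$, carry out the exchanges, and add the last spare $e$ to a team whose span does not contain $v_e$. Before each change to a team, make the other team the absorbing one. This is always possible: the teams stay disjoint and their spans never decrease, so $\pi\langle B_\nu\rangle=V$ throughout and both generate $V$.

Afterwards the retired unfrozen agents again form two teams, each with independent vectors, and $|B_1|+|B_2|$ has grown by one. Repeat while case a) holds. By (\ref{eq:dim}), $|B_1|+|B_2|\le 2d+2$. So at most two agents are retired before case b) provides a set $U\supseteq A$.

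\textit{Step 4: answering.} Put $W=\langle U\rangle$. Every $i\in U$ lies outside at least one team $B_\nu$, and $v_i\in\langle B_\nu\cap U\rangle=W$. By (\ref{eq:generic}), $V_i^{k+1}\subseteq W$. Therefore $W=\sum_{i\in U}V_i^{k+1}$, and each set $B_\nu\cap U$ has $\dim W$ members and generates $W$. Make $B_2$ the absorbing team, and apply Proposition \ref{prop:transfer} with $\kappa=k+1$, $S=B_2$ and $S'=B_1\cap U$. The resulting configuration is balanced at step $k+1$, with teams $B_1\cap U$ and $B_2\cap U$.
\end{proof}

By induction, if $2T<m$, the adversary can play $T$ steps and end in a balanced configuration with at least $m-2T\ge1$ live agents.

\begin{corollary}\label{cor:game}
Let $m\ge2$, $2T<m$ and $1\le r\le m$. The adversary can ensure that there are two vectors, both consistent at step $T$, that agree in some coordinate and have different $r$-th largest entries.
\end{corollary}
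\begin{proof}
Retire the first $r-1$ agents above $I$ and any further ones below $I$. At most $m-1$ agents are retired, so at most $r-1$ lie above $I$ and at most $m-r$ lie below. Pick a live agent $b$ and a bounded interval $I'$ whose closure lies in $I$. We can then fix the other live states in $I\setminus I'$ so that exactly $r-1$ agents lie above $I'$. Fix also the states of $B_2$.

For every $x_b\in I'$, the team $B_1$ completes these values to a consistent vector whose $r$-th largest entry is $x_b$. Finally, some agent other than $b$ lies outside $B_1$. If $B_1\neq\emptyset$, take a member of $B_2$, and otherwise take any other agent. Its state does not vary with $x_b$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Given an admissible protocol and $T<n/2$, play the sum game with the piecewise continuous announcements
$$f_{i,k}(x)=\phi_{i,k}\big(x,\,z(1)-f_{i,1}(x),\dots,z(k-1)-f_{i,k-1}(x)\big).$$
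On a consistent vector, induction on $k$ shows that the actual run has $s_i(k)=f_{i,k}(x_i)$ and $\zeta_i(k)=z(k)-f_{i,k}(x_i)$. On the two vectors of Corollary \ref{cor:game}, some agent therefore has the same state and receives the same signals. Its output is wrong on one of them.
\end{proof}

\section{An Asymptotically Optimal Protocol}\label{sec:upper}
On the complete graph with the ideal MAC, each agent obtains the total of all signals by adding its own signal to the received one. A quantity is \textit{public} if it is determined by these totals.

The protocol rests on two observations. First, a signed sum of states either reveals $x^*$ or exposes an agent $a$ with $x_a\ne x^*$. This extends the comparison with the average in \cite{msr}. Second, if the next signed sum omits the term of $a$ and two further terms $x_p-x_q$, then $|x_p-x_q|$ is the distance from $x_a$ to a public number. The discarded agent can thus be used to discard $p$ or $q$ as well. The necessary tests are shared among many groups.

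\subsection{Protocol Design}
The first channel use makes $X=\sum_ix_i$ public. Given a finite public set $\Theta\subset\R$, a \textit{survey of $\Theta$} consists of two uses.
\begin{enumerate}
\item Agent $i$ sends $\sum_{\theta\in\Theta\setminus\{x_i\}}|x_i-\theta|^{-1}$. With $w$ the total, put $\delta=1/(1+w)$ and $\eta=\delta/n$.
\item Agent $i$ sends $\lfloor x_i/\eta\rfloor\, b^{\,i-1}$, where $b=\lfloor X/\eta\rfloor+2$.
\end{enumerate}
Call the sets $[j\eta,(j+1)\eta)$, $j\in\mathbb Z$, \textit{cells}.

\begin{proposition}\label{prop:survey}
After a survey of $\Theta$, the cells of all states and of $x^*$ are public, and so are all equalities $x_i=\theta$ and $x^*=\theta$ with $\theta\in\Theta$. Moreover:
\begin{itemize}
\item[a)] Let $P,Q\subseteq\mathcal N$ be disjoint with $|P|>|Q|$, and suppose that
$$c=\frac{\sum_{i\in P}x_i-\sum_{i\in Q}x_i}{|P|-|Q|}\in\Theta .$$
Then $x^*=c$, or the state of some member of $P\cup Q$ lies outside the cell of $x^*$.
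\item[b)] Suppose that $|x_p-x_q|=|x_a-\tau|$ with $\tau\in\Theta$. If $x_a=\tau$, then $x_p=x_q$. Otherwise $x_p$ or $x_q$ lies outside the cell of $x^*$.
\end{itemize}
\end{proposition}
\begin{proof}
The base-$b$ digits of the second total are the cell indices of the states. The $r$-th largest index is that of $x^*$. By the definition of $w$,
\begin{equation}\label{eq:gap}
x_i\ne\theta\ \Longrightarrow\ |x_i-\theta|>\delta\qquad(i\in\mathcal N,\ \theta\in\Theta).
\end{equation}
Hence a state equals $\theta$ if and only if the two share a cell. This applies to $x^*$, which is one of the states.

For a), suppose that all members of $P\cup Q$ lie in the cell of $x^*$. Then
$$|c-x^*|\le\Big|\sum_{i\in P}(x_i-x^*)-\sum_{i\in Q}(x_i-x^*)\Big|<n\eta=\delta,$$
so $c=x^*$ by (\ref{eq:gap}). For b), $x_a\ne\tau$ gives $|x_p-x_q|>\delta\ge\eta$, so $x_p$ and $x_q$ lie in different cells.
\end{proof}

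\subsection{Controller Design}
The agents keep a public set $\mathcal C$ of candidates, initially $\mathcal N$, such that
\begin{equation}\label{eq:inv}
x^*\in\{x_i: i\in\mathcal C\}.
\end{equation}
All choices below are made by smallest label. If a survey shows that $x^*\in\Theta$, the protocol stops.

While $|\mathcal C|\ge20$, the agents run an \textit{epoch}. They put $L=\lfloor\sqrt{|\mathcal C|/5}\rfloor\ge 2$ and choose pairwise disjoint sets $P_g,Q_g\subseteq\mathcal C$, $g=1,\dots,L$, with $|P_g|=3L$ and $|Q_g|=2L$. Then they perform the following stage for $\ell=1,\dots,L$.
\begin{enumerate}
\item For each $g$, one channel use yields
$$S_g(\ell)=\sum_{i\in P_g}x_i-\sum_{i\in Q_g}x_i .$$
Put $c_g=S_g(\ell)/(|P_g|-|Q_g|)$. If $\ell>1$, put $\tau_g=\sigma_g\big(S_g(\ell-1)-S_g(\ell)\big)$. Here and in item 3, $\sigma_g,a_g,p_g,q_g$ come from the previous stage.
\item Survey the set of all these numbers $c_g$ and $\tau_g$.
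\item If $\ell>1$, delete one of $p_g,q_g$ from $\mathcal C$ for each $g$: delete $q_g$ if $x_{a_g}=\tau_g$, and otherwise one whose state is outside the cell of $x^*$.
\item For each $g$, choose a new $a_g\in P_g\cup Q_g$ whose state is outside the cell of $x^*$. Put $\sigma_g=1$ if $a_g\in P_g$ and $\sigma_g=-1$ otherwise. Delete $a_g$ from $\mathcal C$ and from $P_g\cup Q_g$.
\item If $\ell<L$, take a new agent $p_g$ out of $P_g$ and a new agent $q_g$ out of $Q_g$, for each $g$. Both stay in $\mathcal C$.
\end{enumerate}
When an epoch ends with $|\mathcal C|<20$, or at once if $n<20$, the candidates broadcast their states one at a time. A final survey of these values identifies $x^*$.

\begin{proposition}\label{prop:epoch}
An epoch is well defined and preserves (\ref{eq:inv}). Unless the protocol stops, it takes $L(L+2)$ uses and deletes exactly $L(2L-1)$ candidates.
\end{proposition}
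\begin{proof}
A stage lowers $|P_g|-|Q_g|$ by at most one and $|Q_g|$ by at most two. At the start of stage $\ell$, therefore, $|P_g|-|Q_g|\ge L-\ell+1\ge1$ and $|Q_g|\ge2$. So $c_g$ is defined, item 5 is feasible, and item 4 is feasible by Proposition \ref{prop:survey} a). In item 1,
$$S_g(\ell-1)-S_g(\ell)=\sigma_gx_{a_g}+x_{p_g}-x_{q_g},$$
which gives $|x_{p_g}-x_{q_g}|=|x_{a_g}-\tau_g|$. So item 3 is feasible by Proposition \ref{prop:survey} b).

A deleted agent either has a state different from $x^*$ or has the same state as an agent that is still a candidate. This preserves (\ref{eq:inv}). Each stage takes $L+2$ uses. Over the epoch, item 4 deletes $L^2$ agents and item 3 deletes $L(L-1)$ others.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
The protocol uses only arithmetic, comparisons and integer parts, so it is admissible. (On histories that cannot occur, undefined operations return zero.) The schedule of epochs does not depend on $\mathbf x$, and stopping early only shortens it.

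By Proposition \ref{prop:epoch}, the length of an epoch exceeds half the number of its deletions by $5L/2$. If the epoch reduces $|\mathcal C|$ from $N$ to $N'$, then $N<5(L+1)^2$ and $L\ge2$ give
$$\sqrt N-\sqrt{N'}\ge\frac{L(2L-1)}{2\sqrt5\,(L+1)}\ge\frac{L}{2\sqrt5}.$$
Hence the values $L$ of all epochs sum to at most $2\sqrt{5n}$. With $N_f\le19$ final candidates, the number of uses is at most
$$1+\frac{n-N_f}{2}+5\sqrt{5n}+N_f+2\le\frac n2+12\sqrt n+13. $$
\end{proof}

This protocol uses the unlimited precision and amplitude of the ideal MAC. Its purpose is to show that the constant $1/2$ in the lower bound cannot be improved.

\section{Multi-Hop Networks}\label{sec:multi}
From now on $r=1$, and the channel coefficients are arbitrary.

\subsection{Networks with a Bottleneck}
\begin{corollary}\label{cor:rank}
Let $U_1,\dots,U_m$, $m\ge2$, be disjoint non-empty sets of agents. Suppose that a matrix $M$ of rank at most $\rho$ satisfies $M_{ij}=h_{ij}$ whenever $j\in U_b$ and $i\notin U_b$ for some $b$. Then an admissible protocol needs at least $m/(2\rho)$ uses to achieve max-consensus.
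\end{corollary}
\begin{proof}
Treat each $U_b$ as one agent of the sum game, whose value is the common state of its members. Give state $0$ to the set $U_0$ of remaining agents. Write $M=FG$, where $G$ has $\rho$ rows. Simulate channel use $k$ by $\rho$ steps, in which $U_b$ announces $\sum_{j\in U_b}G_{tj}s_j(k)$ for $t=1,\dots,\rho$. The answers determine $y_i=\sum_{j\notin U_0}M_{ij}s_j(k)$ for all $i$. For $i\in U_b$ with $b\ge1$,
$$\zeta_i(k)=y_i+\sum_{j\in U_0}h_{ij}s_j(k)+\sum_{j\in U_b}(h_{ij}-M_{ij})s_j(k),$$
and for $i\in U_0$ the last sum is absent. By induction, the answers fix the signals in $U_0$ and make those in $U_b$ piecewise continuous functions of the value of $U_b$. So the announcements are legal. If $2\rho T<m$, Corollary \ref{cor:game} gives two inputs with different maxima that some $U_b$ cannot distinguish after $T$ uses.
\end{proof}

\begin{example}
If deleting $\rho$ agents leaves $m\ge2$ components, at least $m/(2\rho)$ uses are needed: let $M$ keep only the rows of $(h_{ij})$ that belong to the deleted agents. With the ideal MAC, if $m\ge2$ agents have the same set $N_j\cup\{j\}$, then a rank-one $M$ exists, and $m/2$ uses are needed whatever the rest of the network does.
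\end{example}

\subsection{Tree Networks}
Root a tree at an agent $o$. Put $\beta(v)=0$ if $v$ has no children. Otherwise order the children so that $\beta(c_1)\ge\beta(c_2)\ge\cdots$, and put
\begin{equation}\label{eq:beta}
\beta(v)=\max_j\big(\beta(c_j)+j\big).
\end{equation}
This is the recursion of Slater, Cockayne and Hedetniemi \cite{sch} for the optimal broadcast time when each agent talks to one neighbor at a time. By time reversal, $\beta(o)$ is also the optimal time for gathering at $o$ in that model.

\begin{theorem}\label{thm:tree}
On every tree, with any known nonzero channel coefficients, a deterministic semialgebraic protocol needs at least $\beta(o)/2$ uses for agent $o$ to learn the maximum. Without exploiting superposition, $\beta(o)$ uses suffice for this, and $2\beta(o)$ uses suffice for max-consensus.
\end{theorem}
\begin{proof}
For the upper bound, let the child $c_j$ of $v$ send the maximum of its subtree in use $\beta(v)-j+1>\beta(c_j)$. The parent of $v$ is silent up to use $\beta(v)$, so $v$ hears each child alone. Returning the result level by level takes at most $\beta(o)$ further uses.

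For the lower bound, we select agents and give them deadlines $d(v)\le\lceil\beta(v)/2\rceil$. Select $o$, with $d(o)=\lceil\beta(o)/2\rceil$. If $v$ is selected and $d(v)\ge1$, take an index $j$ attaining (\ref{eq:beta}) and select $c_1,\dots,c_j$, with the common deadline
$$e(v)=\max\big(0,\,d(v)-\lceil j/2\rceil\big)\le\lceil\beta(c_j)/2\rceil .$$
All agents get state $0$, except the selected ones with deadline $0$.

Each selected $v$ with $d(v)\ge1$ hosts a sum game among its $j$ selected children, with one step in each use $k$ such that $e(v)<k<d(v)$. This game has at most $\lceil j/2\rceil-1<j/2$ steps. The adversary follows Proposition \ref{prop:adv} and always retires below. All games share one live interval $I$, initially $(0,1)$. A game starts from the current $I$, and whenever one game shrinks $I$ the others do the same, which keeps them balanced.

For each selected $v$ we construct a semialgebraic family $X_v(t)$, $t\in I$, of states for the subtree of $v$, with maximum $t$. If $d(v)=0$, give $v$ the state $t$. Otherwise, the value of a child $c$ in the game at $v$ is the parameter of $X_c$. When this game ends, give all live children the value $t$, fix the values of $B_2$, and let $B_1$ complete them to a consistent vector. The completion can be chosen semialgebraic in $t$, because a semialgebraic family of non-empty sets has a semialgebraic selection \cite[Chapter 6]{vdd}. This defines $X_v(t)$ before use $d(v)$. Its maximum is $t$, since all retired values lie below $I$.

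It remains to specify the announcements, which we do in order of time. Suppose that, before use $k$, all signals received so far by selected agents with deadline at least $k$ have been fixed. These agents have state $0$, so their transmissions in uses $1,\dots,k$ are fixed too. Let $d(v)>k$, and consider the contributions to $\zeta_v(k)$.
\begin{itemize}
\item The parent of $v$, if any, has a larger deadline, so its signal is fixed.
\item The subtree of an unselected child has zero states and hears only $v$ from outside. So the signal of this child is fixed.
\item If $k\le e(v)$, the signals of the selected children are fixed. Otherwise, for each selected child $c$, run its subtree on $X_c(t)$ against the fixed transmissions of $v$. Then $h_{vc}s_c(k)$ is a semialgebraic function of $t$. Announce these functions in the game at $v$. The answer fixes their sum.
\end{itemize}
This fixes $\zeta_v(k)$ and continues the induction.

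For every $t$ in the final interval $I$, the input $X_o(t)$ gives a consistent vector in every game. By induction on $k$, the actual run on this input has exactly the signals fixed above. So $o$ receives the same signals in uses $1,\dots,d(o)-1$ for all $t$, while the maximum is $t$.
\end{proof}

\subsection{Comparison with Traditional Solutions}
On the complete graph, one frame of time division multiple access achieves max-consensus in $n$ uses. By Theorem \ref{thm:main}, the best worst-case gain of an admissible protocol over it is
$$\frac{n}{T_1(n)}=2-O(n^{-1/2}),$$
and this ratio never exceeds $2$. In particular, the protocols of \cite{msr}, which take two uses per iteration, need at least $n/4$ iterations on some input. This does not conflict with the larger gains reported there, which were measured on random instances.

Each of the assumptions of regularity, exactness and determinism is needed. Example \ref{ex:digits} shows this for regularity. For bounded states, the second use of a survey, with a prescribed $\eta$, gives the maximum to accuracy $\eta$ at once. With shared randomness, the standard random-pivot method applies: a uniformly chosen candidate broadcasts its state, and each agent $i$ with a larger state then sends $2^i$ and remains a candidate. The pivots are the strict records of a random ordering of the agents, so the expected number of uses is at most $2(1+\ln n)$.

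\section{Conclusion}\label{sec:concl}
Over an ideal single-hop channel, deterministic protocols with piecewise continuous pre-processing compute the average in one use, but their optimal worst-case cost for the exact maximum, or any other order statistic, is $n/2+O(\sqrt n)$. On trees, the optimal worst-case time of deterministic semialgebraic max-consensus lies between $\beta(o)/2$ and $2\beta(o)$. Two questions remain open. One is the single-hop constant when the pre-processing must be continuous, which lies between $1/2$ and $1$. The other is the optimal time on general graphs, where Corollary \ref{cor:rank} may be weak because different receivers observe many independent sums.

\end{document}
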